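# Exact error of the projection regression depth median under Cauchy and other heavy-tailed covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuo (2020) (Z20) gave faster and more accurate algorithms for the projection regression depth (PRD) median, and tested them on a design with one normal and two Cauchy covariates. This article determines the error that remains when the optimization is perfect. The regression errors are assumed independent of the covariates, with a symmetric, unimodal, Lipschitz density.

With an intercept, one normal covariate and a fixed number of Cauchy covariates, all independent, the error of each Cauchy slope has exact order $\log\log n/(\sqrt n\log^2n)$, although order $1/n$ is attainable. The limit is the median of three conditionally independent Laplace variables. The three elemental estimators of Z20 have the same limit when they use all elemental fits and exact depths.

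In simple regression on a symmetric covariate whose density is asymptotic to a multiple of $|x|^{-1-\alpha}$, the slope error has exact order $n^{-1/(\alpha(1+\alpha))}$ for $0<\alpha<1$ and $(n\log^3n)^{-1/2}$ for $\alpha=1$. For $\alpha<1$, adding an irrelevant independent normal covariate speeds up convergence by a power of $n$. We also show that the PRD median is not affine equivariant.

**Running title:** Exact error of the PRD median.

## 1 Introduction

Z20 studied the computation of the PRD of Zuo (2021) and of its deepest fit, the PRD median. It lowered both the running time and the mean squared error of the algorithm in Zuo (2019) (Z19). It also proposed three estimators built from elemental fits, that is, hyperplanes through $p$ observations. One of its test designs, Case II of Example 4.2, has an intercept, one normal covariate and two Cauchy covariates.

How much accuracy could a still better algorithm gain on such a design? We answer by finding the error of the exact median. Say that $X_n$ has *exact order* $c_n$ if both $X_n/c_n$ and $c_n/X_n$ are bounded in probability. The table gives the errors of the heavy-tailed slopes, under assumptions (E) and (X) below.

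| Independent covariates, besides the intercept | PRD median | A suitable elemental fit |
|---|---|---|
| one normal, $d$ Cauchy | exact order $\dfrac{\log\log n}{\sqrt n\log^2n}$ | $O_P(n^{-1})$ |
| one of tail index $\alpha=1$ | exact order $(n\log^3n)^{-1/2}$ | $O_P(n^{-1})$ |
| one of tail index $\alpha<1$ | exact order $n^{-1/(\alpha(1+\alpha))}$ | $O_P(n^{-1/\alpha})$ |
| one normal, one of tail index $\alpha<1$ | $O_P(n^{1/2-1/\alpha}\log^{1/\alpha}n)$ | $O_P(n^{-1/\alpha})$ |

The first three rows show a polynomial loss that no improvement of the optimization can remove. The last two rows show that a column of pure noise can help. For $\alpha=1/2$, it lowers the error from $n^{-4/3}$ to at most $n^{-3/2}\log^2n$.

The PRD median is a variant of the projection estimator of Maronna and Yohai (1993) (MY93), with their factor measuring the scale of the projected covariates left out. The Euclidean norm on the coefficients therefore matters, and it drives the rates above. It also destroys the affine equivariance that Z20 aimed to preserve (Proposition 3.2).

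The closest earlier results are the following. The PRD median is known to be root-$n$ consistent (see Zuo (2021)). Bai and He (1999) (BH99) described the limit of the regression depth median, for regular designs, by a max–min operation on a Gaussian process. Zuo (2020b) proved consistency of that estimator under conditions allowing Cauchy covariates, but assumed second moments for its rate. For other estimators under heavy-tailed designs, see Davis and Wu (1997) and Balkema and Embrechts (2018). I know of no earlier exact rate or limit law for the PRD median when a covariate has infinite mean.

Section 2 collects tools. Section 3 treats the design of Z20, Section 4 simple regression, and Section 5 the elemental estimators.

We observe $n$ independent copies of $(w,y)$, where $y=w'\beta_0+e$ and $w\in\mathbb R^p$ has first coordinate $1$. We assume throughout:

**(E)** The error $e$ is independent of $w$. Its density $f$ is symmetric, Lipschitz and nonincreasing on $[0,\infty)$.

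Normal and Cauchy errors qualify. Write $f_0=f(0)$. By regression equivariance we take $\beta_0=0$.

## 2 Projection regression depth and its induced median

Put
$$U(\beta)=\sup_{\|v\|=1}\Big|\operatorname{Med}_{w_i'v\ne0}\Big\{\frac{y_i-w_i'\beta}{w_i'v}\Big\}\Big|.$$
The unfitness of Z20 is $\mathrm{UF}=U/\mathrm{MAD}\{y_i\}$, and $\mathrm{PRD}=1/(1+\mathrm{UF})$. A PRD median thus minimizes $U$. Call an estimator $\hat\beta$ *near-deepest* if $U(\hat\beta)\le\inf U+1/n$.

Let $\psi(t)=2P(e\le t)-1$. By (E), $\psi$ is odd, it is concave on $[0,\infty)$, and
$$|\psi(s+t)-\psi(s)-\psi(t)|\le C\psi(|s|)\psi(|t|).\tag{2.1}$$
We use a shifted form of the sign statistic of BH99:
$$T_n(\xi,\gamma)=\frac1n\sum_i\operatorname{sgn}(w_i'\xi)\operatorname{sgn}(e_i-w_i'\gamma),\qquad S_n(\beta,\xi)=T_n(\xi,\beta+\xi).$$
We call $S_n(\beta,\xi)$ the *score* of the *step* $\xi$ from $\beta$. Define
$$D(\xi,\gamma)=-ET_n(\xi,\gamma)=E[\operatorname{sgn}(w'\xi)\psi(w'\gamma)],\qquad m(\xi)=E\psi(|w'\xi|).$$
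The function $m$ is subadditive, and $|D(\xi,\gamma)-D(\xi,\gamma')|\le2m(\gamma-\gamma')$. In all our designs $m(\xi)\ge c\min(\|\xi\|,1)$.

**Lemma 2.1.**

(i) If $S_n(\beta,\xi)>0$, then $U(\beta)\ge\|\xi\|$.

(ii) If $S_n(\beta,\xi)<0$ whenever $\|\xi\|=t$, then $U(\beta)\le t$.

(iii) $S_n(\beta,\xi)=-S_n(\beta+2\xi,-\xi)$.

**Proof.** Let $k_i$ be the ratios in the definition of $U$ for the direction $v$. Then $nS_n(\beta,tv)=\sum_i\operatorname{sgn}(k_i-t)$. A positive sum forces both middle ratios to be at least $t$, and a negative sum forces both to be at most $t$. Applying this to $v$ and $-v$ gives (i) and (ii). Part (iii) is immediate. ∎

The lemma also holds for the low median of Z19, so our theorems cover that version too.

We need two facts about a Vapnik–Chervonenkis class of sets $\mathcal A$. All our classes are Boolean combinations of boundedly many halfspaces.

**(F1)** We have $\sup_{\mathcal A}|P_n-P|=O_P(n^{-1/2})$. With probability tending to one, every $A\in\mathcal A$ satisfies $|P_nA-PA|\le C\sqrt{PA\log n/n}+C\log n/n$ (Boucheron, Bousquet and Lugosi (2005)).

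**(F2)** Suppose each set has probability at most $p_1$ and their union has probability at most $p_2$, where $n^{-1/2}\le p_1\le p_2$. For independent random signs $\epsilon_i$,
$$E\sup_{A\in\mathcal A}\Big|n^{-1/2}\sum_i\epsilon_i1_A(w_i)\Big|\le C\sqrt{p_1\log(2p_2/p_1)}$$
(Giné and Koltchinskii (2006), Theorem 3.1).

By (F1), uniformly in all arguments,
$$S_n(\beta,\xi)\le2m(\beta)-m(\xi)+O_P(n^{-1/2}).\tag{2.2}$$
With probability tending to one, and again uniformly,
$$|(T_n+D)(\xi,\gamma)-(T_n+D)(\xi',\gamma')|\le C\sqrt{\Delta\log n/n}+C\log n/n,\tag{2.3}$$
where $\Delta=P(\operatorname{sgn}w'\xi\ne\operatorname{sgn}w'\xi')+m(\gamma-\gamma')$.

The next lemma uses the comparison behind the bias bound of MY93.

**Lemma 2.2.** If $U(\hat\beta)\le\inf U+O_P(n^{-1/2})$, then $U(\hat\beta)$ and $\hat\beta$ are $O_P(n^{-1/2})$.

**Proof.** By (2.2), $U(0)=O_P(n^{-1/2})$. If $\|\hat\beta\|>2U(\hat\beta)$, Lemma 2.1 gives $S_n(0,\hat\beta/2)=-S_n(\hat\beta,-\hat\beta/2)\ge0$. Then (2.2) gives $m(\hat\beta/2)=O_P(n^{-1/2})$. ∎

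## 3 Normal and Cauchy covariates

In this section $w=(\zeta',x')'$ and $\zeta=(1,z)'$. Here $z$ is standard normal, $x_1,\dots,x_d$ are standard Cauchy with $d\ge1$, and all are independent. Write $\hat\beta=(\hat a,\hat b)\in\mathbb R^2\times\mathbb R^d$. Case II of Z20 is $d=2$ with Cauchy errors.

### 3.1 The limit problem without the Cauchy covariates

Let $\mathbb B$ be a Brownian motion, $\Phi$ the normal distribution function, and $\iota=(1,0)'$. For a unit vector $v=(v^0,v^1)'$ put
$$G(v)=\operatorname{sgn}(v^1)\big[\mathbb B(1)-2\mathbb B(\Phi(-v^0/v^1))\big],\qquad g(v)=2f_0E[\operatorname{sgn}(\zeta'v)\zeta],\qquad h(v)=v'g(v),$$
with $G(\pm\iota)=\pm\mathbb B(1)$. The functions $g$ and $h$ are Lipschitz, and $h>0$. Let
$$r^*=\min_{A\in\mathbb R^2}\max_{\|v\|=1}\frac{G(v)-A'g(v)}{h(v)}.$$
Let $A^*$ be a minimizer, and put $q=G-A^{*\prime}g-r^*h\le0$.

**Lemma 3.1.** Almost surely, $r^*>0$, $A^*$ is unique, and $q$ has exactly three zeros $v_1,v_2,v_3$. No two of $\iota,v_1,v_2,v_3$ are parallel. The vectors $g(v_l)$ span the plane, and $\sum_l\pi_lg(v_l)=0$ for weights $\pi_l\in(0,1/2)$ with sum one. For small $\delta=\|v-v_l\|$,
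$$\frac{\sqrt\delta}{\log^2(1/\delta)}\le-q(v)\le C\sqrt{\delta\log\log(1/\delta)}.\tag{3.1}$$

**Proof.** The function $G-A^{*\prime}g$ is odd and not identically zero, so $r^*>0$. Since $q(v)+q(-v)=-2r^*h(v)$, no two zeros are antipodal.

Near $\pm\iota$, the function $h$ decreases by $(f_0+o(1))(v^1)^2$, whereas $G$ and $g$ change by $o((v^1)^2)$. So $q$ has a strict local minimum at $\pm\iota$ and cannot vanish there.

Elsewhere use the coordinate $t=\Phi(-v^0/v^1)$. Then $q$ is $\mp2\mathbb B(t)$ plus a smooth function. Let $t_0$ be a zero, and take a small rational interval around it. For a large integer $N$, the path $\mp2\mathbb B(t)-Nt^2$ touches its concave majorant on that interval at $t_0$.

The concave majorant of Brownian motion is locally piecewise linear in the interior, and meets the path only at its vertices (Groeneboom (1983), Pitman and Ross (2012)). By the Cameron–Martin theorem, this remains true after adding a fixed smooth drift. Hence $t_0$ is the unique maximizer on the interval of $\mp2\mathbb B(t)-Nt^2-at$ for some rational $a$.

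There are countably many such maximizers. On either side of each, the drop of the path is locally absolutely continuous with respect to a scaled three-dimensional Bessel process (Denisov (1984), Imhof (1984)). The test of Dvoretzky and Erdős (1951) and the law of the iterated logarithm now give (3.1), since smooth terms contribute only $O(\delta)$.

Four zeros would arise as such maximizers on four disjoint closed rational intervals. Condition on the increments of $\mathbb B$ inside these intervals. This fixes the four points, while the increments across the gaps give $(G(v_l))_{l\le4}$ a density in $\mathbb R^4$. But the equations $q(v_l)=0$ put this vector in a fixed subspace of dimension at most three. There are countably many choices, so almost surely there are at most three zeros.

Optimality of $A^*$ gives a convex combination $\sum_l\pi_lg(v_l)=0$ over the zeros. For nonparallel $u$ and $v$ we have $|v'g(u)|<h(v)$. Multiplying the combination by $v_l'$ therefore gives $\pi_l<1/2$, so there are three zeros and all weights are positive. The same strict inequality, used in both orders, shows that the $g(v_l)$ are pairwise nonparallel. They thus positively span the plane, which makes $A^*$ unique. ∎

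### 3.2 The limit law of the Cauchy slopes

Put $V_l=r^*v_l$, and let $\rho_l>0$ be the density at zero of $Y_l=\zeta'V_l$, for $\mathbb B$ fixed. Write
$$L=\log n,\qquad\ell=\log L,\qquad\eta_n=\ell/L,\qquad\varepsilon_n=\ell/L^2,\qquad\lambda=2f_0/\pi.$$

**Theorem 3.1.** Assume (E) and the design of this section. Suppose $U(\hat\beta)\le\inf U+o_P(\eta_n/\sqrt n)$, as holds for every near-deepest estimator. Then
$$\Big(\sqrt n\,\hat a,\ \frac{\sqrt n\log^2n}{\log\log n}\,\hat b\Big)\Rightarrow\Big(A^*,\ \big(\operatorname{Med}\{\Lambda_{1j},\Lambda_{2j},\Lambda_{3j}\}\big)_{j\le d}\Big).$$
Given $\mathbb B$, the $\Lambda_{lj}$ are independent centred Laplace variables with scale $\pi\rho_l/f_0^2$. In particular, each $\hat b_j$ has exact order $\log\log n/(\sqrt n\log^2n)$.

**Proof.** *Step 1: expansion of the score.* List the signs $s_i=\operatorname{sgn}e_i$ in increasing order of the $z_i$. They are fair coin tosses, independent of the covariates. By Komlós, Major and Tusnády (1975), we may construct them from $\mathbb B$, independently of the covariates, with $k$th partial sum $\sqrt n\,\mathbb B(k/n)+O_P(\log n)$ uniformly in $k$. By (F1) and Lévy's modulus of continuity,
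$$\sup_v\Big|n^{-1/2}\sum_is_i\operatorname{sgn}(\zeta_i'v)-G(v)\Big|=O_P(n^{-1/5}).\tag{3.2}$$
Below, constants may depend on $\mathbb B$, and weak convergence is joint with $\mathbb B$.

Write $\beta=(A,B)/\sqrt n$ and $\xi=(V,H)/\sqrt n$, with $A,B,V,H$ bounded and $\|V\|\ge r^*/2$. Extend $G,g,h,q$ to be constant along rays. A bar over one of these functions denotes its mean at $V+\|H\|_1X\iota$, with $X$ standard Cauchy. Put
$$I_{V,H}=\operatorname{sgn}(\zeta'V+x'H)-\operatorname{sgn}(\zeta'V),\qquad Z_n(V,H)=n^{-1/2}\sum_is_i\big(I_{V,H}(w_i)-E_xI_{V,H}(w_i)\big),$$
where $E_x$ integrates over $x$ only. Since $x'H$ has the law of $\|H\|_1X$, (2.3) and (3.2) give
$$\sqrt n\,S_n(\beta,\xi)=\bar G+Z_n-\sqrt n\,D(\xi,\beta+\xi)+O_P(n^{-1/5}).$$

Let $K_j=B_j+H_j$. By (2.1),
$$\sqrt n\,D(\xi,\beta+\xi)=(A+V)'\bar g+\sum_jJ_j+O(L^2/\sqrt n),\qquad J_j=\sqrt n\,E\big[\operatorname{sgn}(w'\xi)\psi(x_jK_j/\sqrt n)\big].$$
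Let $Y$ be the sum of the terms of $\zeta'V+x'H$ other than $H_jx_j$. Symmetry of $x_j$ gives
$$J_j=\operatorname{sgn}(H_j)\sqrt n\,E\big[\psi(|x_j|K_j/\sqrt n);\ |H_jx_j|>|Y|\big].$$
As $b\downarrow0$, $E\psi(b|x_j|)=2\lambda b\log(1/b)+O(b)$. Without the restriction $|H_jx_j|>|Y|$, the scaled expectation is therefore $\lambda LK_j+O(\ell(|K_j|+\varepsilon_n))$. If $|H_j|\ge L^{-4}$, the restriction removes at most $C|K_j|E\log(2+|Y|/|H_j|)\le C\ell|K_j|$.

Substitute $G=q+A^{*\prime}g+r^*h$, and note that $\bar g-g$ and $\bar h-h$ are $O(\ell(\|H\|+\varepsilon_n))$. We obtain
$$\begin{aligned}\sqrt n\,S_n={}&\bar q+Z_n-(A-A^*)'g(V)-(\|V\|-r^*)h(V)\\&-\lambda L\sum_j(|H_j|+\sigma_jB_j)+O_P\big(\ell(\|B\|+\|H\|+\varepsilon_n)\big).\end{aligned}\tag{3.3}$$
Here $\sigma_j\in[-1,1]$, and $\sigma_j=\operatorname{sgn}H_j$ when $|H_j|\ge L^{-4}$.

*Step 2: the noise.* The process $Z_n$ is constant along rays, so take $\|V\|=r^*$. Symmetrization conditional on the $z_i$ and $e_i$ absorbs the signs $s_i$. Since $\mathbb B$ is independent of the covariates, (F2) then applies to index sets that depend on $\mathbb B$.

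Let $\delta_n=\ell^{10}/L^2$, and call $\{V:\|V-V_l\|\le\delta_n\}$ the $l$th *window*. Let $\|H\|\le t$, where $\varepsilon_n\le t\le L^{-1/2}$. We need two probability estimates.

- Uniformly in $V$ we have $P(|\zeta'V|\le s)\le Cs$, so $P(I_{V,H}\ne0)\le Ct\ell$. For $V=V_l$, the same bound holds for the union of these events over $H$.
- For $V$ in the $l$th window, $P(I_{V,H}\ne I_{V_l,H})\le Ct\log\ell$. Indeed, the region $|Y_l|\le C'\delta_n$ contributes at most $Ct\log(2+\delta_n/t)$. Elsewhere $-x'H$ must fall between $Y_l$ and $\zeta'V$. This has conditional probability at most $Ct\delta_n(1+|Y_l|)/Y_l^2$, which contributes $O(t)$. The union of these events over $V$ and $H$ has probability at most $C(\delta_n+t\ell)$.

By (F2), the expected suprema of $|Z_n(V,H)|$, $|Z_n(V_l,H)|$ and, in the window, $|Z_n(V,H)-Z_n(V_l,H)|$ are at most $C\sqrt t\,\ell$, $C\sqrt{t\ell}$ and $C\sqrt t\log\ell$ respectively.

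Write $H=\varepsilon_nk$ and $\omega(k)=1+\|k\|^{2/3}$. Summing over dyadic $t$ gives, uniformly,
$$\begin{gathered}|Z_n(V,H)|\le O_P(\sqrt\ell)\,\eta_n\omega(k),\qquad|Z_n(V_l,H)|\le O_P(1)\,\eta_n\omega(k),\\|Z_n(V,H)-Z_n(V_l,H)|\le o_P(1)\,\eta_n\omega(k)\quad\text{in the $l$th window}.\end{gathered}\tag{3.4}$$

Next we show that, jointly in $l$ and uniformly on compact sets,
$$Z_n(V_l,\varepsilon_nk)/\eta_n\Rightarrow\sum_jW_{lj}(k_j).\tag{3.5}$$
Given $\mathbb B$, the $W_{lj}$ are independent two-sided Brownian motions with variance $16\rho_l/\pi$ per unit time.

Fix $k$ and $\tilde k$. Let $N=\min(|x'k|,|x'\tilde k|)$ if $x'k$ and $x'\tilde k$ have the same sign, and let $N=0$ otherwise. Large values come from a single coordinate of $x$, so
$$sP(N>s)\to\frac{2\kappa}\pi,\qquad\kappa=\sum_j\min(|k_j|,|\tilde k_j|)\,1(k_j\tilde k_j>0).$$
The product $I_{V_l,\varepsilon_nk}I_{V_l,\varepsilon_n\tilde k}$ equals $4$ when $Y_l$ lies in an interval of length $\varepsilon_nN$ ending at zero, and vanishes otherwise. Its mean is therefore
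$$\Big(\frac{8\rho_l\kappa}\pi+o(1)\Big)\varepsilon_n\log\frac1{\varepsilon_n}=\Big(\frac{16\rho_l\kappa}\pi+o(1)\Big)\eta_n^2.$$
Products of conditional means contribute $O(\varepsilon_n)=o(\eta_n^2)$. So do cross terms with $l\ne l'$, because $|Y_l|+|Y_{l'}|\ge c$. Averaging over the $z_i$ adds an error $O_P(n^{-1/2})$.

The conditional Lindeberg theorem now gives the finite-dimensional limits. For increments with $\|k-\tilde k\|\le\delta$ in a compact set, (F2) applies with $p_1=C\delta\eta_n^2$ and $p_2=C\eta_n^2$. This gives equicontinuity and proves (3.5).

*Step 3: the local limit of $U$.* Let $A=A^*+\eta_n\tilde a$ and $B=\varepsilon_n\tilde b$. Consider steps with $\|(V,H)\|=r^*+\eta_n\tilde r$, where $\tilde a,\tilde b,\tilde r$ are bounded.

By symmetry, $\sqrt n\,m(\xi)\ge cL\|H\|$. So (2.2) shows that $\sqrt nS_n\to-\infty$ on steps with $\|H\|>L^{-2/3}$. On the other steps, $\|V\|=r^*+\eta_n\tilde r+o(\eta_n)$.

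Outside the windows, (3.1) gives $q\le-c\ell^2\eta_n$. Lévy's modulus gives $|\bar q-q|\le C\eta_n\omega(k)$. By (3.4), the sum of $\bar q-q$, $Z_n$ and $-\lambda L\|H\|_1/2$ is at most $O_P(\ell^{3/2}\eta_n)$. Hence $\sqrt nS_n/\eta_n\to-\infty$ there.

Inside the windows we use $\bar q\le0$, and (3.4) lets us restrict to bounded $k$. At the centre of a window, (3.1) gives $\bar q\ge-C\sqrt{\varepsilon_n\log\ell}=-o(\eta_n)$. Put
$$M_{lj}^\pm=\sup_{\pm s\ge0}\big(W_{lj}(s)-\lambda|s|\big),\qquad\Gamma_l(\tilde b)=\sum_j\max\big(M_{lj}^+-\lambda\tilde b_j,\ M_{lj}^-+\lambda\tilde b_j\big).$$
By (3.3)–(3.5), the supremum of $\sqrt nS_n/\eta_n$ over the sphere converges to
$$\max_l\big[\Gamma_l(\tilde b)-\tilde a'g(v_l)-\tilde rh(v_l)\big].$$
A coordinate with $|H_j|<L^{-4}$ does not affect this limit, since it contributes at most $\lambda|\tilde b_j|+o_P(1)$. Lemma 2.1 now yields, uniformly on compact sets,
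$$\frac{\sqrt n\,U(\beta)-r^*}{\eta_n}\Rightarrow R(\tilde a,\tilde b)=\max_l\frac{\Gamma_l(\tilde b)-\tilde a'g(v_l)}{h(v_l)}.\tag{3.6}$$

*Step 4: minimization.* By Lemma 2.2, $\sqrt n\hat\beta=(A,B)$ is tight. By (3.6), $\sqrt nU(\hat\beta)\le r^*+O_P(\eta_n)$.

Choose $l$ with $-(A-A^*)'g(v_l)\ge c\|A-A^*\|$. Take $V=(r^*+t\eta_n)v_l$, and take $H_j=\pm\varepsilon_n$ with sign opposite to that of $B_j$. For large $t$ this step is, with high probability, longer than $U(\hat\beta)$, so its score is not positive. But (3.3) gives
$$\sqrt nS_n\ge c\big(\|A-A^*\|+L\|B\|\big)-(Ct+O_P(1))\eta_n.$$
Thus the local coordinates $(\tilde a,\tilde b)$ of $\hat\beta$ are tight.

For fixed $\tilde b$, Lemma 3.1 shows that the minimum of $R$ is $\sum_l\pi_l\Gamma_l(\tilde b)/\sum_l\pi_lh(v_l)$. It is attained at the single $\tilde a$ that equalizes the three ratios in (3.6). Also
$$\Gamma_l(\tilde b)=\text{const}+\lambda\sum_j|\tilde b_j-\Lambda_{lj}|,\qquad\Lambda_{lj}=\frac{M_{lj}^+-M_{lj}^-}{2\lambda}.$$
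All $\pi_l$ are below $1/2$, so the unique minimizing $\tilde b_j$ is the median of the three $\Lambda_{lj}$.

The $M_{lj}^\pm$ are independent exponential variables with mean $(16\rho_l/\pi)/(2\lambda)=4\rho_l/f_0$, which gives the stated Laplace law. The argmax theorem (van der Vaart and Wellner (1996), Theorem 3.2.2) completes the proof. ∎

**Remarks 3.1**

(I) Order $1/n$ is attainable. Take the elemental fit through observations 1 and 2 and, for each $j$, the observation with the largest $|x_{ij}|$. In its linear system, $d$ entries have exact order $n$, and all other entries and errors are $O_P(1)$. Its Cauchy slopes therefore have error $O_P(1/n)$. The same construction gives the rest of the last column of the table.

(II) The loss is not the price of a high breakdown point. Replace $\hat b$ by these elemental slopes whenever the two differ by at most $n^{-1/2}$. The result has error $O_P(1/n)$ and stays within $n^{-1/2}$ of the PRD median on every sample.

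### 3.3 A change of units

Multiply $z$ by $s>0$, compute a near-deepest fit, and convert it back to the original units. Call its first two coordinates $\hat a_s$. Affine equivariance would require $\hat a_s=\hat a_1$.

**Proposition 3.2.** In the setting of Theorem 3.1, $\sqrt n(\hat a_s-\hat a_1)$ converges in distribution. The probability that the limit is nonzero tends to one as $s\to1$, $s\ne1$. Hence no choice of PRD median is affine equivariant.

**Proof.** The proofs above are unchanged when $z$ has variance $s^2$, and they use the same $\mathbb B$. In the original units, $h(v)$ becomes $h(v)/\|v\|_s$, where $\|v\|_s^2=(v^0)^2+(v^1)^2/s^2$. Call the solution of the new problem $(A_s^*,r_s^*)$. The limit is $A_s^*-A^*$.

Fix $\mathbb B$, and suppose $A_s^*=A^*$ with $s$ close to $1$. The new function $q$ is then
$$q+\big(r^*-r_s^*/\|v\|_s\big)h.$$
The added term is small and Lipschitz, so by (3.1) the new function can attain its maximum only at $v_1,v_2,v_3$. It has three zeros, so $\|v_l\|_s=r_s^*/r^*$ for every $l$. For $s\ne1$, this makes $|v_l^1|$ the same for three pairwise nonparallel unit vectors, which is impossible. ∎

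## 4 Simple regression

We now consider one heavy-tailed covariate.

**(X)** The variable $x$ has a symmetric density $f_x$, and $|x|^{1+\alpha}f_x(x)\to\alpha c_0$ as $|x|\to\infty$, where $c_0>0$ and $0<\alpha\le1$.

Put $\varphi(b)=E\psi(|bx|)$. Integration by parts gives, as $b\to0$,
$$\varphi(b)\sim\lambda|b|^\alpha\quad(\alpha<1),\qquad\varphi(b)\sim2\lambda|b|\log(1/|b|)\quad(\alpha=1).$$
In this section $\lambda=4c_0\int_0^\infty s^{-\alpha}f(s)\,ds$ for $\alpha<1$, and $\lambda=2c_0f_0$ for $\alpha=1$.

### 4.1 Exact order of the slope

Let $w=(1,x)'$ and $\hat\beta=(\hat a,\hat b)$. Define
$$u_n=n^{-1/(1+\alpha)},\quad b_n=u_n^{1/\alpha}\quad(\alpha<1);\qquad u_n=(n\log n)^{-1/2},\quad b_n=u_n/\log n\quad(\alpha=1).$$
Put $t_n=u_n/b_n$. Then $t_n^{-\alpha}=nu_n^2$, and $\varphi(b_nH)/u_n\to\lambda|H|^\alpha$ locally uniformly.

**Theorem 4.1.** Under (E) and (X), the slope of every near-deepest estimator has exact order $b_n$. This is $n^{-1/(\alpha(1+\alpha))}$ for $\alpha<1$ and $(n\log^3n)^{-1/2}$ for $\alpha=1$.

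**Proof.** *Step 1: the upper bound.* Let $\hat\mu=O_P(n^{-1/2})$ be the sample median of the errors, and put $\mu=(\hat\mu,0)$. By (2.1),
$$D(\xi,\mu+\xi)-D(\xi,\mu)=m(\xi)(1+O(|\hat\mu|)).$$
Since $nu_n/\log n\to\infty$, (2.3) gives, uniformly in $\beta$ and $\xi$,
$$|S_n(\beta,\xi)-T_n(\xi,\mu)+m(\xi)|\le3m(\beta-\mu)+o_P(1)(m(\xi)+u_n).\tag{4.1}$$

Write $\xi=(\xi_0,\xi_1)=(u_nR,b_nH)$. For $R\ne0$ put $\sigma=\operatorname{sgn}R$ and $\tau=H/R$. The signs of $e_i-\hat\mu$ sum to zero, so
$$T_n(\xi,\mu)=\sigma u_nW_n(\tau)+O(1/n),\qquad W_n(\tau)=-\frac2{nu_n}\sum_i\operatorname{sgn}(e_i-\hat\mu)\,1(\tau x_i<-t_n).$$

Replacing $\hat\mu$ by $0$ changes $O_P(\sqrt n)$ signs, at indices independent of the $x_i$. Among these indices, the ratio of the empirical to the true tail probability of $|x|$ is a nonnegative martingale in the threshold. It is therefore uniformly $O_P(1)$. So the replacement changes $W_n(\tau)$ by at most $O_P(\sqrt nu_n)|\tau|^\alpha=o_P(1)|\tau|^\alpha$.

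After the replacement, $W_n$ is a two-sided random walk given the $x_i$. By Donsker's theorem, $W_n\Rightarrow W$ locally uniformly, where $W$ is a two-sided Brownian motion of variance $4c_0$ run at time $\operatorname{sgn}(\tau)|\tau|^\alpha$. Kolmogorov's inequality on dyadic blocks gives, for every $\delta>0$,
$$|W_n(\tau)|\le O_P(1)+\delta|\tau|^\alpha\quad\text{for all }\tau.$$

Symmetry of $x$ gives $m(\xi)\ge\frac12\max(\psi(|\xi_0|),\varphi(\xi_1))$. We claim that, for each $\rho>0$,
$$|T_n(\xi,\mu)|\le m(\xi)/2+O_P(u_n)\quad\text{uniformly in }\|\xi\|\ge\rho u_n.$$
The left side is constant along rays and $m$ increases along them, so take $\|\xi\|=\rho u_n$.

- If $|\xi_1|\ge|\xi_0|$, then $\sqrt n\,\varphi(\xi_1)\to\infty$, while $T_n(\xi,\mu)=O_P(n^{-1/2})$.
- Otherwise $|R|\ge\rho/2$, and $\varphi(\xi_1)\ge cu_n|H|^\alpha$ for $|H|\ge1$. The bound on $W_n$ then applies.

With (4.1), the claim gives
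$$S_n(\beta,\xi)\le3m(\beta-\mu)-m(\xi)/3+O_P(u_n)\qquad(\|\xi\|\ge\rho u_n).\tag{4.2}$$
In particular, $U(\hat\beta)\le U(\mu)+1/n=O_P(u_n)$.

Suppose $U(\hat\beta)\le Mu_n$. Choose $\beta'=\mu\pm(3Mu_n,0)$ at distance at least $3Mu_n$ from $\hat\beta$, and put $\xi=(\hat\beta-\beta')/2$. Lemma 2.1 gives $S_n(\beta',\xi)\ge0$. By (4.2), $m(\xi)=O_P(u_n)$, and hence $m(\hat\beta-\mu)=O_P(u_n)$. Therefore
$$\hat\beta=\mu+(u_n\hat A,b_n\hat B)\quad\text{with $\hat A$ and $\hat B$ tight}.$$

*Step 2: the limit at slope zero.* Suppose the lower bound fails. Then there are $\delta_n\to0$ and a subsequence along which $P(|\hat B|\le\delta_n)$ stays bounded away from zero. Use the almost sure representation theorem along a further subsequence, so that $W_n\to W$ and the preceding stochastic bounds hold pathwise. On an event of positive probability, $\hat B\to0$ and $\hat A\to A$ along some subsequence. We derive a contradiction on this event.

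Let $\beta=\mu+(u_n(A+o(1)),o(b_n))$. Consider steps of length $ru_n$, with $r$ in a compact subset of $(0,\infty)$ and $H$ bounded. By (2.1) and dominated convergence, $m(\xi)/u_n\to2f_0r+\lambda|H|^\alpha$. Moving from $\mu$ to $\beta$ adds $2f_0\sigma Au_n+o(u_n)$ to $D$. By (2.3) and (4.1),
$$S_n(\beta,\xi)/u_n=\sigma W(\tau)-\lambda r^\alpha|\tau|^\alpha-2f_0(\sigma A+r)+o(1).\tag{4.3}$$
Steps with large $|H|$ have very negative $S_n/u_n$, by (4.2).

Put $M_\sigma(\theta)=\max_\tau[\sigma W(\tau)-\theta|\tau|^\alpha]>0$. Lemma 2.1 shows that $U(\beta)/u_n$ tends to the unique root $r$ of
$$\max_\sigma\big[M_\sigma(\lambda r^\alpha)-2f_0(\sigma A+r)\big]=0.$$
Over all $A$, the smallest such root is the solution $r_0$ of $(M_++M_-)(\lambda r_0^\alpha)=4f_0r_0$. Since $\hat\beta$ is near-deepest, $U(\hat\beta)/u_n\to r_0$.

We check that, almost surely, each $M_\sigma(\lambda r_0^\alpha)$ has a unique maximizer $\tau_\sigma$. For fixed $\theta$, both maximizers are almost surely unique. So the set $\mathcal E$ of exceptional $\theta$ is almost surely Lebesgue null.

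For $\kappa>0$, the process $\kappa W(\kappa^{-2/\alpha}\,\cdot\,)$ has the law of $W$, and its maxima are $\kappa M_\sigma(\kappa\theta)$. Uniqueness can fail for it only if
$$\kappa^{1+1/\alpha}=\frac{4f_0(\theta/\lambda)^{1/\alpha}}{(M_++M_-)(\theta)}\quad\text{for some }\theta\in\mathcal E.$$
The right side is locally Lipschitz in $\theta$, so these $\kappa$ form a null set. Fubini's theorem proves uniqueness.

Moreover, $W(\tau_+)>0>W(\tau_-)$. Thus $\tau_+$ and $\tau_-$ are distinct and nonzero.

*Step 3: two gradients that are not opposite.* Consider steps with $\|\xi\|/u_n\to r_0$, fixed $\sigma$, and $\tau\to\tau_\sigma$. Consider points $\gamma$ with $\gamma_0=O(n^{-1/2})$ and $\gamma_1/b_n\to\sigma r_0\tau_\sigma$. Put
$$D_0=\partial D/\partial\gamma_0,\qquad D_1=t_n^{-1}\,\partial D/\partial\gamma_1.$$

Setting $\gamma_0=0$ changes both by $O(n^{-1/2})$. For $D_1$, use the Lipschitz bound on $|x|\le1/|\gamma_1|$, and use $\int|f(s+\gamma_0)-f(s)|\,ds\le2f_0|\gamma_0|$ beyond that range. With $t=t_n/|\tau|$, symmetry of $x$ then gives, up to $O(n^{-1/2})$,
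$$D_0=2\sigma f_0P(|x|<t),\qquad D_1=2\sigma\operatorname{sgn}(\tau)\,t_n^{-1}E\big[|x|f(\gamma_1x);\ |x|>t\big].$$

For $\alpha<1$, it follows that
$$D_1/D_0\to\operatorname{sgn}(\tau_\sigma)\,\frac{\alpha\lambda}{2f_0}\,|r_0\tau_\sigma|^{\alpha-1}.$$
The limits for the two values of $\sigma$ differ.

For $\alpha=1$, compare the expectation in $D_1$ with
$$J_n=E\big[|x|f(b_nx);\ |x|>t_n\big]\sim c_0f_0\log n.$$
Changing $t_n$ to $t$ adds $2c_0f_0\log|\tau_\sigma|+o(1)$. Changing $b_n$ to $\gamma_1$ adds $-2c_0f_0\log|r_0\tau_\sigma|+o(1)$, by Frullani's integral and the monotonicity of $f$. The dependence on $\tau_\sigma$ cancels. Since $P(|x|>t)=(2c_0|\tau_\sigma|+o(1))/\log n$,
$$\frac{D_1}{D_0}=\operatorname{sgn}(\tau_\sigma)\,K_n\Big(1+\frac{2c_0|\tau_\sigma|+o(1)}{\log n}\Big),\qquad K_n=\frac{J_n-2c_0f_0\log r_0}{f_0\log n}\to c_0.$$

Let $\omega_n=1$ for $\alpha<1$ and $\omega_n=1/\log n$ for $\alpha=1$. In both cases we have found bounded numbers $\theta_{\pm,n}$ such that
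$$D_1/D_0=\theta_{\sigma,n}+o(\omega_n),\qquad|\theta_{+,n}-\theta_{-,n}|\ge c\omega_n.$$
Let $\bar\theta_n$ be their midpoint, and put
$$\nu_n=\frac{\operatorname{sgn}(\theta_{+,n}-\theta_{-,n})}{\log n}\,\big(-u_n\bar\theta_n,\ b_n\big).$$
Since $D_0\to2\sigma f_0$, we get $\nu_n'\nabla_\gamma D\ge cu_n/\log^2n$ for both values of $\sigma$.

*Step 4: a deeper fit.* We claim that, eventually, all steps of length $(1-\log^{-3}n)U(\hat\beta)$ from $\hat\beta+\nu_n$ have negative score.

Otherwise choose such steps $\xi$ with nonnegative score. By (4.3), along a subsequence $\sigma$ is constant and $\tau\to\tau_\sigma$. The step $\xi'=(1+2\log^{-3}n)\xi$ is longer than $U(\hat\beta)$, so $S_n(\hat\beta,\xi')\le0$.

The two scores are values of $T_n(\xi,\cdot)$ at points that differ by $\nu_n-2\xi\log^{-3}n$. By Step 3, the mean value theorem and (2.3),
$$S_n(\hat\beta+\nu_n,\xi)\le S_n(\hat\beta,\xi')-\frac{cu_n}{\log^2n}+O\Big(\frac{u_n}{\log^3n}\Big)+O\Big(\sqrt{\frac{u_n\log n}n}\Big)<0.$$
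This proves the claim. Lemma 2.1 now gives $U(\hat\beta+\nu_n)\le U(\hat\beta)-cu_n/\log^3n$. That contradicts the choice of $\hat\beta$ as near-deepest. ∎

**Remarks 4.1**

(I) Step 1 shows that $\hat a=\hat\mu+o_P(n^{-1/2})$. The intercept is therefore asymptotically normal, with variance $1/(4nf_0^2)$.

(II) These rates also occur with light tails. Let $y=a+bx+xe$, with $x$ standard normal and independent of $e$. Dividing each pair $(w_i,y_i)$ by $x_i$ leaves $U$ unchanged, and $1/x$ satisfies (X) with $\alpha=1$. In this heteroscedastic model, the error of the PRD *intercept* has exact order $(n\log^3n)^{-1/2}$.

### 4.2 An irrelevant covariate

Now enlarge the design to $w=(\zeta',x)'$, where $\zeta=(1,z)'$ and $z$ is standard normal, independent of $(x,e)$. The true coefficient of $z$ may be zero.

**Theorem 4.2.** Assume (E), and (X) with $\alpha<1$. In the enlarged design, every near-deepest estimator estimates the coefficient of $x$ with error $O_P(n^{1/2-1/\alpha}\log^{1/\alpha}n)$.

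**Proof.** Write $\hat\beta=(\hat a,\hat b)$, $\hat U=U(\hat\beta)$ and $\kappa_n=n^{\alpha/2-1}\log n$. We must show that $\varphi(\hat b/2)=O_P(\kappa_n)$.

By Lemma 2.2, $\hat\beta$ and $\hat U$ are $O_P(n^{-1/2})$. For unit $v$ and bounded $r>0$, (2.1), (2.3), (3.2) and the symmetry of $x$ give
$$\sqrt n\,S_n\big(\hat\beta,(rv/\sqrt n,0)\big)=G(v)-\sqrt n\,\hat a'g(v)-rh(v)+o_P(1).$$
Hence $\sqrt n\hat U\ge r^*-o_P(1)$, where $r^*>0$.

Let $a\in\mathbb R^2$ and $k\in\mathbb R$ be $O(n^{-1/2})$, and let $\|v\|\asymp n^{-1/2}$. We claim that, uniformly,
$$\big|T_n\big((v,k),(a+v,\pm k)\big)-T_n\big((v,0),(a+v,0)\big)\pm\varphi(k)\big|\le\varphi(k)/2+O_P(\kappa_n).\tag{4.4}$$

The signs of $\zeta'v+kx$ and $\zeta'v$ differ only when $|kx|\ge|\zeta'v|$. Since $\alpha<1$,
$$E\big[\|\zeta\|;\ |kx|\ge|\zeta'v|\big]\le C(\sqrt n|k|)^\alpha,\qquad E\big[\psi(|kx|);\ |kx|\le|\zeta'v|\big]\le C|k|^\alpha\|v\|^{1-\alpha}.$$
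With (2.1), these bounds show that the two values of $D$ differ by $\pm\varphi(k)(1+o(1))$. In (2.3) we have $\Delta\le C(\sqrt n|k|)^\alpha$, so the stochastic error is at most $\varphi(k)/4+C\kappa_n$. This proves (4.4).

Take $\|v\|=\hat U+\kappa_n$ and $k=-\hat b/2$. Then $S_n(\hat\beta,(v,k))\le0$, and (4.4) with the lower sign gives
$$S_n\big((\hat a,0),(v,0)\big)\le-\varphi(\hat b/2)/2+O_P(\kappa_n).\tag{4.5}$$

Now consider any step $(v,k)$ of length $\hat U-\kappa_n$ from $(\hat a,0)$. If $|k|\ge\hat U/2$, then $\sqrt n\varphi(k)\to\infty$, and the score is negative by (2.2).

Otherwise, stretching $v$ to length $\hat U+\kappa_n$ moves it by $O(\kappa_n+|k|)$. By (2.3), this changes the score of $(v,0)$ by $O_P(\kappa_n+|k|)$. Also $|k|=o(\varphi(k))$. Combining (4.5) with the upper sign in (4.4) gives
$$S_n\big((\hat a,0),(v,k)\big)\le-\varphi(\hat b/2)/2+O_P(\kappa_n).$$
If the right side were negative, Lemma 2.1 would give $U(\hat a,0)\le\hat U-\kappa_n<\hat U-1/n$, which is impossible. So $\varphi(\hat b/2)=O_P(\kappa_n)$. ∎

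**Remarks 4.2**

(I) By Theorems 4.1 and 4.2, the extra column reduces the error by at least the factor $n^{(1-\alpha)/(2+2\alpha)}$, up to logarithms.

(II) For a Cauchy covariate, Theorems 3.1 and 4.1 give the exact order of the gain, namely $\sqrt{\log n}/\log\log n$.

## 5 Other estimators induced from PRD

The estimators $\beta^*_{PRD1}$, $\beta^*_{PRD2}$ and $\beta^*_{PRD3}$ of Z20 are the deepest candidate fit, the mean of the $p+1$ deepest, and a weighted mean of those. The search in Z19 returns a point of the convex hull of the same $p+1$ fits.

**Proposition 5.1.** Assume (E) and the design of Section 3. Let the candidates be all $\binom np$ elemental fits, ranked by their exact depths. Then every estimator in the convex hull of the $p+1$ deepest has the limit law of Theorem 3.1.

**Proof.** Fix $p$ small boxes in covariate space such that one point from each always gives a uniformly nonsingular design matrix. For $\|\beta\|\le n^{-1/3}$, an observation falls in a given box and satisfies $|e-w'\beta|\le n^{-3/4}$ with probability at least $cn^{-3/4}$. By (F1), with probability tending to one, every box contains $p+1$ such observations for every such $\beta$.

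Thus at least $p+1$ elemental fits lie within $Cn^{-3/4}$ of a near-deepest estimator. By (3.6), their values of $U$ exceed $\inf U$ by $o_P(\eta_n/\sqrt n)$. The same then holds for the $p+1$ deepest elemental fits. By Step 4 of the proof of Theorem 3.1, their local coordinates converge jointly to the unique minimizer of $R$. So do those of every convex combination. ∎

## 6 Concluding comments

On the Cauchy design of Z20, exact optimization leaves the heavy-tailed slopes a factor $n^{1/2-o(1)}$ short of an attainable rate. Exhaustive elemental search leaves the same gap. Closing it requires a different estimator, such as the one in Remarks 3.1(II).

The results are asymptotic and concern the heavy-tailed coordinates. They say nothing about running times or about the sample size $65$ used in Z20. Theorem 4.2 is an upper bound only, and I have not proved a matching lower bound. A limit law in Theorem 4.1, and an extension of Theorem 3.1 to several normal covariates, are also left open.
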